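\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PL}{\overline{\mathbb{P}}_L}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\tv}{\mathrm{tv}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of Unbiasedness and Finite Variance for\\[3pt] Hessian Estimation in Partially Observed Diffusions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article we give a short proof that the estimator of Chada, Jasra and Yu \cite{CJY}, for the Hessian of the log-likelihood of a partially observed diffusion, is unbiased and has finite variance. The existing proof rests on the analysis of four coupled conditional particle filters by Heng, Houssineau and Jasra \cite{HHJ}. We replace that analysis by a counting argument. Given the Brownian increments, only polynomially many paths can appear in the first $m$ iterations, whereas the probability that the filters have not met decays geometrically in $m$. A union bound then reduces the problem to the strong error of a single Euler scheme. The proof yields an explicit condition on the law of the random discretization level, which both of the laws recommended in \cite{CJY} satisfy.

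\medskip\noindent\textbf{Key words:} Partially Observed Diffusions, Hessian Estimation, Debiasing, Couplings of Particle Filters.
\end{abstract}

\section{Introduction}

Diffusions which are seen only through noisy, discrete-time measurements are standard models in finance, biology and signal processing. The hidden process solves
\begin{equation}\label{eq:sde}
dX_t=a_\theta(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_\star\in\mathbb{R}^d,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion, and the parameter $\theta\in\Theta\subseteq\mathbb{R}^{d_\theta}$ is to be inferred from data $y_1,\dots,y_n$. Newton-type methods for this task need the Hessian of the log-likelihood. A direct Monte Carlo approximation has two biases, one from discretizing \eqref{eq:sde} and one from sampling the hidden path only approximately.

Exact simulation \cite{BR} avoids discretization for a restricted class of diffusions. More generally one can randomize the discretization level, following McLeish \cite{McL} and Rhee and Glynn \cite{RG}; see also \cite{Vih}. The sampling bias can be removed by coupling Markov chains \cite{GR}, as was done in \cite{JLS} for the conditional particle filter (CPF) of \cite{ADH}. Heng, Houssineau and Jasra \cite{HHJ} combined these ideas, through a coupling of four CPFs, to estimate the score. Related couplings have since been used to estimate $\theta$ itself \cite{AJ,AJR}. Chada, Jasra and Yu \cite{CJY} extended the method of \cite{HHJ} to the Hessian. Their main result, \cite[Proposition 3.1]{CJY}, is that the estimator is unbiased with finite variance for some law of the random level. Its proof asks the reader to repeat that of \cite[Theorem 2]{HHJ}, a long argument which, in the tradition of the multilevel particle filter \cite{JKLZ}, carries moment bounds through the successive steps of the particle system.

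In this work we prove the result of \cite{CJY}, for the same estimator, without carrying any moment bound through the particle system. We draw all the Brownian motions first. Each particle is then an Euler path driven by a concatenation of $n$ unit-time Brownian pieces, and only $\mathcal{O}(m^n)$ concatenations are available in $m$ iterations. Each fixed concatenation is a Brownian motion, so a union bound controls the worst Euler error among them, however the resampling selects. The resulting polynomial factor is absorbed by the geometric tail of the meeting time. No result of \cite{CJY} or \cite{HHJ} is used. Apart from textbook probability, we quote only the strong rate of the Euler scheme and the invariance property of the CPF. We also state one regularity condition which is needed in \cite{CJY} but is missing from the list printed there; see Remarks \ref{rem:ass} and \ref{rem:need}.

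\subsection{Outline}
Section \ref{sec:model} gives the model, the assumptions and the discretized Hessian. Section \ref{sec:algo} describes the estimator and contains the main result, Proposition \ref{prop:main}. We conclude in Section \ref{sec:summ}. The Euler estimates are in Appendix \ref{app:euler} and the counting argument is in Appendix \ref{app:count}. Appendix \ref{app:const} treats a refinement for constant $\sigma$, which is not needed to recover \cite[Proposition 3.1]{CJY}.

\section{Model}\label{sec:model}

In this section we recall the setting of \cite{CJY}, write the Hessian through smoothing expectations, and discretize these in time.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $^*$ for transposition, $\|Z\|_p=\E[|Z|^p]^{1/p}$, $\mu(F)=\int F\,d\mu$ and $\|\mu-\mu'\|_{\tv}=\sup_A|\mu(A)-\mu'(A)|$. The symbols $\partial_i$ and $\partial_{ij}$ denote derivatives in $\theta$. The parameter and the data are fixed, and $\theta$ is mostly suppressed. A constant $C$ may change from line to line and may depend on the model, on $\theta$ and $n$, on a moment exponent, and on the tuning parameters $N,m^*$ below. It never depends on the level $l$ or the iteration $m$.

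\subsection{Diffusion Process}
Let $X$ solve \eqref{eq:sde} on $[0,n]$ and set $\Sigma=\sigma\sigma^*$. Given $X$, the observations are independent and the $k$th has density $g_\theta(\cdot|X_k)$. With $g_k(x)=g_\theta(y_k|x)$ and $\varphi(X)=\prod_{k=1}^n g_k(X_k)$, the likelihood is $\E[\varphi(X)]$. We assume the following for all $i,j,k$, where regularity refers to the variable $x$.
\begin{itemize}
\item[(D1)] $a$ and $\sigma$ are $\mathcal{C}^2$ and Lipschitz, and $\Sigma$ is uniformly positive definite.
\item[(D2)] $\sigma$, $a$, $\partial_ia$ and $\partial_{ij}a$ are bounded and Lipschitz. The functions $g_k$, $\partial_i\log g_k$ and $\partial_{ij}\log g_k$ are Lipschitz, and $0<\underline{C}\le g_k\le\overline{C}<\infty$.
\end{itemize}
It follows that $\Sigma^{-1}$ is bounded and Lipschitz.

\begin{rem}\label{rem:ass}
In \cite{CJY} the conditions on the derivatives of $a$ are stated for $b=\Sigma^{-1}\sigma^*a$, and they imply ours. We impose the conditions on $g_\theta$ only at the observed data. The condition on $\partial_{ij}\log g_k$ is not printed in \cite{CJY}, although Lemmas A.2 and A.3 there treat this function exactly as they treat $\partial_i\log g_k$. Remark \ref{rem:need} shows that the result is false if the condition is simply dropped.
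\end{rem}

\subsection{Hessian Expression}
Let $\QQ$ be the law of \eqref{eq:sde} with zero drift. By Girsanov's theorem the likelihood equals $\E_{\QQ}[\rho_\theta]$, where
$$
\log\rho_\theta=\sum_{k=1}^n\log g_k(X_k)-\frac12\int_0^n(a^*\Sigma^{-1}a)(X_t)\,dt+\int_0^n(\Sigma^{-1}a)(X_t)^*dX_t .
$$
Set $G^{(i)}=\partial_i\log\rho_\theta$, $H^{(ij)}=\partial_{ij}\log\rho_\theta$ and $\pi(F)=\E[\varphi(X)F(X)]/\E[\varphi(X)]$. As in \cite{CJY}, it is part of the model that derivatives in $\theta$ exist and may be taken under the integrals. This gives Louis' identity \cite{Lou},
\begin{equation}\label{eq:hess}
\mathfrak{H}^{(ij)}:=-\partial_{ij}\log\E[\varphi(X)]=\pi(G^{(i)})\,\pi(G^{(j)})-\pi(G^{(i)}G^{(j)})-\pi(H^{(ij)}).
\end{equation}
All that we use about $G^{(i)}$ and $H^{(ij)}$ is that, under (D1-2), each has the form
\begin{equation}\label{eq:form}
F(X)=\sum_{k=1}^n u_k(X_k)+\int_0^n v(X_t)\,dt+\int_0^n w(X_t)^*dX_t,
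\end{equation}
with $u_k$ Lipschitz and $v,w$ bounded and Lipschitz. Let $\mathcal{F}$ be the finite family consisting of all the $G^{(i)}$, $G^{(i)}G^{(j)}$ and $H^{(ij)}$.

\subsection{Time-Discretization}
For $l\in\mathbb{N}_0$ let $\Delta_l=2^{-l}$ and $\mathsf{T}_l=\{0,\Delta_l,\dots,n-\Delta_l\}$. The Euler path at level $l$ driven by $W$ is given by $X^l_0=x_\star$ and
\begin{equation}\label{eq:euler}
X^l_{t+\Delta_l}=X^l_t+a(X^l_t)\Delta_l+\sigma(X^l_t)(W_{t+\Delta_l}-W_t),\qquad t\in\mathsf{T}_l .
\end{equation}
Denote its law by $\nu^l$, and let $\pi^l(dx)\propto\varphi(x)\nu^l(dx)$. The functional \eqref{eq:form} is discretized as
$$
F^l(x)=\sum_{k=1}^n u_k(x_k)+\sum_{t\in\mathsf{T}_l}\big\{v(x_t)\Delta_l+w(x_t)^*(x_{t+\Delta_l}-x_t)\big\},
$$
and a product is discretized factor by factor. Let $\mathfrak{H}^{l,(ij)}$ be the right side of \eqref{eq:hess} with each $\pi(F)$ replaced by $\pi^l(F^l)$. The next result contains \cite[Proposition 2.1]{CJY} and is proved in Appendix \ref{app:euler}.

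\begin{prop}\label{prop:bias}
Assume (D1-2). Then $|\pi^l(F^l)-\pi(F)|\le C\Delta_l^{1/2}$ for every $F\in\mathcal{F}$ and $l\in\mathbb{N}_0$. In particular $|\mathfrak{H}^{l,(ij)}-\mathfrak{H}^{(ij)}|\le C\Delta_l^{1/2}$.
\end{prop}

\section{Algorithm}\label{sec:algo}

In this section we describe the estimator of \cite{CJY}, whose couplings come from \cite{HHJ,JLS}, and then give the main result. Fix integers $N\ge2$ and $m^*\ge2$.

\subsection{Strategy}
For $F\in\mathcal{F}$ one constructs random variables $\Xi^l(F)$, independent over $l\in\mathbb{N}_0$, which estimate $\pi^l(F^l)-\pi^{l-1}(F^{l-1})$, with $\pi^{-1}(F^{-1}):=0$. Let $\PP_L$ be a positive probability mass function (PMF) on $\mathbb{N}_0$ and $\PL(l)=\sum_{k\ge l}\PP_L(k)$. One draws $L\sim\PP_L$ independently and forms
\begin{equation}\label{eq:S}
S(F)=\sum_{l=0}^{L}\frac{\Xi^l(F)}{\PL(l)} .
\end{equation}
A single simulation serves for every $F\in\mathcal{F}$.

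\subsection{Computing $\Xi^0$}
One \emph{sweep} of the CPF at level $s$ takes a reference path as its input and proceeds as follows.
\begin{enumerate}
\item For $k=1,\dots,n$, build $N$ paths $x^1,\dots,x^N$ on $[0,k]$, called particles.
\begin{enumerate}
\item Particle $N$ is the reference path restricted to $[0,k]$.
\item Independently for each $i<N$, draw an ancestor index from the weights of step $k-1$. Particle $i$ is the ancestor's path, extended over $[k-1,k]$ by \eqref{eq:euler} with fresh Brownian increments. If $k=1$ there is no draw and the path starts at $x_\star$.
\item The weights of step $k$ are $r(i)=g_k(x^i_k)/\sum_{j=1}^N g_k(x^j_k)$.
\end{enumerate}
\item Draw an index from the weights of step $n$ and output that particle.
\end{enumerate}
This defines a Markov kernel $K^s$, which satisfies $\pi^sK^s=\pi^s$ (\cite[Theorem 5]{ADH}; see also \cite{ALV,CS}).

In a \emph{coupled sweep} several CPFs are run together. Particle $i$ is driven by the same Brownian motion in all of them, and each index is drawn jointly, from a coupling of their weights. For two filters one uses the maximal coupling
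$$
\MC_{r,r'}(i,j)=\I_{\{i=j\}}\min\{r(i),r'(i)\}+\frac{(r(i)-r'(i))^+\,(r'(j)-r(j))^+}{\|r-r'\|_{\tv}},
$$
where the last term is absent if $r=r'$. Under $\MC_{r,r'}$ the two indices differ with probability $\|r-r'\|_{\tv}$.

At level $s=0$, draw two independent paths from $\nu^0$. Apply one sweep, called sweep $0$, to the first to obtain $X^0(0)$, and call the second $\bar X^0(0)$. For $m\ge1$, sweep $m$ is a coupled sweep with input $(X^0(m-1),\bar X^0(m-1))$ and output $(X^0(m),\bar X^0(m))$. With $\tau^s=\inf\{m\ge1:X^s(m)=\bar X^s(m)\}$, define
\begin{equation}\label{eq:pihat}
\widehat\pi^s(F)=F^s(X^s(m^*))+\sum_{m=m^*+1}^{\tau^s-1}\big\{F^s(X^s(m))-F^s(\bar X^s(m))\big\},
\end{equation}
and set $\Xi^0(F)=\widehat\pi^0(F)$.

\subsection{Computing $(\Xi^l)_{l\in\mathbb{N}}$}
For $l\ge1$ there are four chains $X^l,X^{l-1},\bar X^l,\bar X^{l-1}$. Take two independent Brownian motions, and let each drive a pair of Euler paths at levels $l$ and $l-1$. Sweep $0$ is a two-filter coupled sweep of the first pair, with output $(X^l(0),X^{l-1}(0))$. The second pair is $(\bar X^l(0),\bar X^{l-1}(0))$. Each sweep $m\ge1$ is a coupled sweep of all four chains. If $r_1,\dots,r_4$ are their weights, in the order listed above, the indices $(i_1,\dots,i_4)$ are drawn as follows.
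\begin{enumerate}
\item If $r_1=r_3$ and $r_2\ne r_4$, draw $(i_1,i_2)\sim\MC_{r_1,r_2}$, set $i_3=i_1$, and draw $i_4$ from $\MC_{r_3,r_4}$ conditioned on its first coordinate being $i_3$.
\item If $r_2=r_4$ and $r_1\ne r_3$, draw $(i_1,i_2)\sim\MC_{r_1,r_2}$, set $i_4=i_2$, and draw $i_3$ from $\MC_{r_3,r_4}$ conditioned on its second coordinate being $i_4$.
\item Otherwise draw $((i_1,i_2),(i_3,i_4))$ from the maximal coupling of the PMFs $\MC_{r_1,r_2}$ and $\MC_{r_3,r_4}$.
\end{enumerate}
This is the law that \cite[Algorithm 8]{CJY} samples by rejection. With \eqref{eq:pihat} for $s\in\{l,l-1\}$, set $\Xi^l(F)=\widehat\pi^l(F)-\widehat\pi^{l-1}(F)$.

\subsection{Estimate and Remarks}
Let $\tilde S$ be an independent copy of $S$. The estimator $\widehat{\mathfrak{H}}^{(ij)}$ is the average of $M\ge1$ independent copies of
\begin{equation}\label{eq:est}
S(G^{(i)})\,\tilde S(G^{(j)})-S(G^{(i)}G^{(j)})-S(H^{(ij)}).
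\end{equation}
From now on $\beta=1/2$; if $\sigma$ is constant one may instead take $\beta=1$.

\begin{prop}\label{prop:main}
Assume (D1-2), and let $\PP_L$ be any positive PMF such that
\begin{equation}\label{eq:cond}
\sum_{l\ge0}\frac{\Delta_l^\beta}{\PL(l)}<\infty .
\end{equation}
Then, for all $i,j$, $\widehat{\mathfrak{H}}^{(ij)}$ has mean $\mathfrak{H}^{(ij)}$ and finite variance. Condition \eqref{eq:cond} holds for $\PP_L(l)\propto\Delta_l^\beta(l+1)\log_2(2+l)^2$.
\end{prop}

\begin{proof}
Fix $F\in\mathcal{F}$ and write $\Xi^l=\Xi^l(F)$. Lemmas \ref{lem:mean} and \ref{lem:var} show that
$$
e_l:=\E[\Xi^l]=\pi^l(F^l)-\pi^{l-1}(F^{l-1}),\qquad \E[(\Xi^l)^2]\le C\Delta_l^\beta ,
$$
and $|e_l|\le C\Delta_l^{1/2}$ by Proposition \ref{prop:bias}. We conclude as in \cite{RG}. By independence, for $p\le q$,
$$
\E\bigg[\Big(\sum_{l=p}^q\frac{\I_{\{L\ge l\}}\Xi^l}{\PL(l)}\Big)^2\bigg]
=\sum_{l=p}^q\frac{\E[(\Xi^l)^2]+2e_l\sum_{k=l+1}^qe_k}{\PL(l)}
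\le C\sum_{l\ge p}\frac{\Delta_l^\beta}{\PL(l)} .
$$
Thus the partial sums of \eqref{eq:S}, which converge almost surely to $S(F)$, also converge in $\mathbb{L}_2$. Hence $S(F)\in\mathbb{L}_2$ and $\E[S(F)]=\sum_le_l=\pi(F)$. As $S$ and $\tilde S$ are independent, the product in \eqref{eq:est} is in $\mathbb{L}_2$ and has mean $\pi(G^{(i)})\pi(G^{(j)})$. The first claim now follows from \eqref{eq:hess}, and the second from $\PL(l)\ge\PP_L(l)$.
\end{proof}

The two PMFs in the proposition are those recommended in \cite{CJY}. They do not depend on $\theta$, $n$, $N$ or $m^*$.

\begin{rem}
We have corrected evident misprints in \cite{CJY}. The second factor in \eqref{eq:est} has index $j$, the coarse Euler recursion has step $\Delta_{l-1}$, the first term of $\MC_{r,r'}$ is supported on the diagonal, and the chains are run at least until sweep $m^*$. Also, the Girsanov exponent in \cite{CJY} agrees with ours when $\sigma$ is symmetric, as is assumed in \cite{HHJ}; its derivatives have the form \eqref{eq:form} in any case.
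\end{rem}

\begin{rem}\label{rem:need}
Some condition on $\partial_{ij}\log g_k$ is necessary. Take $d=d_\theta=n=1$, $x_\star=0$, $a=0$, $\sigma=1$ and $\log g_1=\theta^2h/(1+\theta^2h)$, where $h(x)=e^{x^2/3}$. For each $\theta$, both $\log g_1$ and its $\theta$-derivative are bounded and Lipschitz. The first two $\theta$-derivatives of $g_1$ are bounded by a fixed multiple of $h$, so \eqref{eq:hess} holds. At $\theta=0$ the weights are uniform, $G=0$, $H=2h(X_1)$, and $\Xi^l=0$ for $l\ge1$. With probability $1-1/N$, independently of the Brownian motions, sweep $m^*$ outputs a fresh particle common to both chains. In that case $\Xi^0(H)=2h(Z)$ with $Z$ standard normal. Since $\E[h(Z)^2]=\infty$, the variance is infinite for every $\PP_L$.
\end{rem}

\section{Summary}\label{sec:summ}
We have shown that the Hessian estimator of \cite{CJY} is unbiased with finite variance, by bounding the error of every path that the algorithm could produce. The case $F=G^{(i)}$ gives the same conclusion for the score estimator $S(G^{(i)})$. The second moment of an increment is bounded by the strong error $\Delta_l^\beta$ rather than by its square. This loss is familiar for maximally coupled resampling \cite{JKLZ}, and a lower bound of this kind for a related filter is given in \cite{BDJ}. Our constants grow quickly with $n$ and $N$, so the argument says nothing about long time horizons or about how to choose $N$. Those questions call for a finer analysis.

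\appendix

\section{Proofs for Proposition \ref{prop:bias}}\label{app:euler}

In this section $X$ and $X^l$ are driven by the same Brownian motion, and $\eta(t)=\Delta_l\lfloor t/\Delta_l\rfloor$. We use the classical bounds for Lipschitz coefficients (e.g.\ \cite[Chapter 7]{Pag}): for every $p\in[2,\infty)$,
\begin{equation}\label{eq:strong}
\sup_{t\le n}\|X_t\|_p\le C,\qquad \sup_{t\le n}\|X^l_{\eta(t)}-X_t\|_p\le C\Delta_l^{1/2}.
\end{equation}

\begin{lem}\label{lem:euler}
Assume (D1-2). For $F\in\mathcal{F}$ and $p\in[2,\infty)$,
$$
\|F(X)\|_p+\|F^l(X^l)\|_p\le C,\qquad \|F^l(X^l)-F(X)\|_p\le C\Delta_l^{1/2}.
$$
\end{lem}

\begin{proof}
If $F$ has the form \eqref{eq:form}, then by \eqref{eq:euler}
$$
F^l(X^l)=\sum_{k=1}^nu_k(X^l_k)+\int_0^n(v+w^*a)(X^l_{\eta(t)})\,dt+\int_0^n(w^*\sigma)(X^l_{\eta(t)})\,dW_t ,
$$
and $F(X)$ is the same expression with $X_k,X_t$ in place of $X^l_k,X^l_{\eta(t)}$. The functions $u_k$, $v+w^*a$ and $w^*\sigma$ are Lipschitz. Both claims therefore follow from \eqref{eq:strong} and the Minkowski and Burkholder--Davis--Gundy inequalities. For a product, write $F_1^lF_2^l-F_1F_2=(F_1^l-F_1)F_2^l+F_1(F_2^l-F_2)$ and apply Cauchy--Schwarz.
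\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
The function $\varphi$ is bounded and Lipschitz in $(x_1,\dots,x_n)$, so \eqref{eq:strong} gives $\|\varphi(X^l)-\varphi(X)\|_2\le C\Delta_l^{1/2}$. By Lemma \ref{lem:euler} and Cauchy--Schwarz, also $\|\varphi(X^l)F^l(X^l)-\varphi(X)F(X)\|_1\le C\Delta_l^{1/2}$. So the numerators of $\pi^l(F^l)$ and $\pi(F)$ differ by at most $C\Delta_l^{1/2}$, as do the denominators, and the denominators are at least $\underline{C}^n$.
\end{proof}

\section{Proofs for Proposition \ref{prop:main}}\label{app:count}

Throughout this section we assume (D1-2) and fix $F\in\mathcal{F}$ and $l\in\mathbb{N}_0$. The level $s$ ranges over $\{l,l-1\}$, or over $\{0\}$ if $l=0$. We let the chains run for all $m\ge0$, which does not alter \eqref{eq:pihat}.

\subsection{Counting the Paths}
Draw in advance independent Brownian motions $W^1,W^2,\dots$ on $[0,n]$, and let $\mathcal{W}$ be the $\sigma$-field they generate. Use $W^1$ and $W^2$ for the initial paths, and the increments of $W^{2+m(N-1)+i}$ for particle $i<N$ in sweep $m$. The indices are drawn with independent auxiliary randomness. Thus each draw has its prescribed law given $\mathcal{W}$ and the earlier draws. Let $\mathcal{G}_m$ be generated by $\mathcal{W}$ and the draws of sweeps $0,\dots,m$, with $\mathcal{G}_{-1}=\mathcal{W}$.

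For a \emph{word} $\alpha=(\alpha_1,\dots,\alpha_n)\in\mathbb{N}^n$, consider the process started at $0$ whose increments on $[k-1,k]$ are those of $W^{\alpha_k}$, for each $k$. It is a Brownian motion. Let $X^{s,\alpha}$ be the Euler path at level $s$ that it drives.

The initial paths have the words $(1,\dots,1)$ and $(2,\dots,2)$. A particle $i<N$ appends the label of its Brownian motion to its ancestor's word, and particle $N$ uses an initial segment of the reference path's word. This gives two facts.
\begin{itemize}
\item[(W1)] Every path at level $s$ that appears up to the end of sweep $m$ is $X^{s,\alpha}$, or an initial segment of it, for some $\alpha\in\mathsf{A}_m:=\{1,\dots,N(m+2)\}^n$.
\item[(W2)] As long as the chains $X^l$ and $X^{l-1}$ have drawn identical indices, their corresponding particles and outputs have identical words. The same holds for $\bar X^l$ and $\bar X^{l-1}$.
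\end{itemize}
Define the following $\mathcal{W}$-measurable variables, the last two only for $l\ge1$:
\begin{gather*}
U_m=\max_{\alpha\in\mathsf{A}_m}\max_s|F^s(X^{s,\alpha})|,\qquad
V_m=\max_{\alpha\in\mathsf{A}_m}|F^l(X^{l,\alpha})-F^{l-1}(X^{l-1,\alpha})|,\\
\delta_m=\max_{\alpha\in\mathsf{A}_m}\max_{k\in\{1,\dots,n\}}|X^{l,\alpha}_k-X^{l-1,\alpha}_k| .
\end{gather*}
Bound the power of each maximum by the sum of the powers. For each fixed $\alpha$, compare both levels with the exact solution, using Lemma \ref{lem:euler} and \eqref{eq:strong} (and Lemma \ref{lem:const} if $\beta=1$). As $\mathsf{A}_m$ has at most $C(m+1)^n$ elements,
\begin{equation}\label{eq:union}
\E[U_m^4]\le C(m+1)^n,\qquad \E[V_m^2]\le C(m+1)^n\Delta_l,\qquad \E[\delta_m^2]\le C(m+1)^n\Delta_l^{2\beta}.
\end{equation}

\subsection{Meeting and Unbiasedness}
The arguments of this subsection are the usual ones for coupled CPFs \cite{CS,GR,JLS}, except that we condition on $\mathcal{W}$ and take the moment bounds from \eqref{eq:union}. Every weight is at least $\epsilon:=\underline{C}/(N\overline{C})$.

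\begin{lem}\label{lem:coup}
The four-index draw has the following properties.
\begin{enumerate}
\item[(a)] $(i_1,i_2)\sim\MC_{r_1,r_2}$ and $(i_3,i_4)\sim\MC_{r_3,r_4}$.
\item[(b)] If $r_1=r_3$ then $i_1=i_3$, and if $r_2=r_4$ then $i_2=i_4$.
\item[(c)] All the indices equal $1$ with probability at least $\epsilon^2$.
\end{enumerate}
\end{lem}

\begin{proof}
In case 1 we have $i_3=i_1\sim r_3$, so $(i_3,i_4)\sim\MC_{r_3,r_4}$. Property (b) is built in, and the probability in (c) is $\MC_{r_1,r_2}(1,1)\MC_{r_3,r_4}(1,1)/r_3(1)\ge\epsilon^2$. Case 2 is symmetric. In case 3, (a) holds by definition. If either equality of weights in (b) holds then both do, so the two pairs coincide. The probability in (c) is $\min_jr_j(1)\ge\epsilon$.
\end{proof}

The two-index draw used for $l=0$ clearly has the analogues of (b) and (c). By (b), two filters at the same level with the same input have the same particles at every step, and the same output. Hence $X^s(m)=\bar X^s(m)$ for all $m\ge\tau^s$.

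For $m\ge1$, let $R_m$ be the event that in sweep $m$, in every filter, the $n-1$ ancestor indices of particle $1$ and the output index all equal $1$. On $R_m$ every output is the Euler path driven by the Brownian motion of particle $1$, so $\tau^s\le m$ for each $s$. By (c),
\begin{equation}\label{eq:regen}
\PP(R_m^c\,|\,\mathcal{G}_{m-1})\le\kappa:=1-\epsilon^{2n}\in(0,1).
\end{equation}
For $m\ge m^*$ put $T_m=\bigcap_{j=m^*+1}^mR_j^c$, so that $T_{m^*}$ is the whole space. Then $\PP(T_m|\mathcal{W})\le\kappa^{m-m^*}$, and
\begin{equation}\label{eq:series}
\widehat\pi^s(F)=F^s(X^s(m^*))+\sum_{m>m^*}\I_{T_m}\big\{F^s(X^s(m))-F^s(\bar X^s(m))\big\}.
\end{equation}
The indicators may be omitted, since the $m$th difference vanishes outside $T_m$.

\begin{lem}\label{lem:mean}
We have $\|\widehat\pi^s(F)\|_2\le C$ and $\E[\widehat\pi^s(F)]=\pi^s(F^s)$.
\end{lem}

\begin{proof}
By (W1), the $m$th term of \eqref{eq:series} is at most $2\I_{T_m}U_m$ in absolute value. Conditioning on $\mathcal{W}$ and using \eqref{eq:union} gives $\E[\I_{T_m}U_m^2]\le C\kappa^m(m+1)^n$. So the series converges absolutely in $\mathbb{L}_2$, which proves the first claim.

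Each chain is marginally Markov with kernel $K^s$. Thus, with $\mu_m=\nu^s(K^s)^m$, we have $\bar X^s(m)\sim\mu_m$ and $X^s(m)\sim\mu_{m+1}$. The expectation of \eqref{eq:series} therefore telescopes to $\lim_m\mu_m(F^s)$.

Given the Brownian motions, a single CPF outputs the Euler path driven by that of particle $1$ with probability at least $\epsilon^n$. Hence $K^s(x,\cdot)\ge\epsilon^n\nu^s$ for all $x$. This Doeblin condition and $\pi^sK^s=\pi^s$ give $\|\mu_m-\pi^s\|_{\tv}\le(1-\epsilon^n)^m$. Moreover $\mu_m((F^s)^2)\le\E[U_m^2]\le C(m+1)^n$, and $\pi^s((F^s)^2)\le C$ because $\pi^s\le C\nu^s$. By Cauchy--Schwarz,
$$
|\mu_m(F^s)-\pi^s(F^s)|^2\le2\|\mu_m-\pi^s\|_{\tv}\,(\mu_m+\pi^s)\big((F^s)^2\big)\longrightarrow0 ,
$$
which proves the second claim.
\end{proof}

\subsection{Second Moment of the Increments}

\begin{lem}\label{lem:var}
For $l\ge1$ we have $\E[\Xi^l(F)^2]\le C\Delta_l^\beta$.
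\end{lem}

\begin{proof}
Let $D_m=F^l(X^l(m))-F^{l-1}(X^{l-1}(m))$, and define $\bar D_m$ likewise from the barred chains. By \eqref{eq:series},
\begin{equation}\label{eq:mink}
\|\Xi^l(F)\|_2\le\sum_{m\ge m^*}\big(\|\I_{T_m}D_m\|_2+\|\I_{T_m}\bar D_m\|_2\big).
\end{equation}

Call a draw a \emph{split} if the chains $X^l$ and $X^{l-1}$ receive different indices, and let $B_j\in\mathcal{G}_j$ be the event that the first split occurs in sweep $j$. Fix $0\le j\le m$ and consider a draw in sweep $j$ with no split before it. By (W1) and (W2), the current positions of corresponding particles are within $\delta_m$ of each other. As $g_k$ is Lipschitz and bounded below, $\|r_1-r_2\|_{\tv}\le C\delta_m$. The two indices have law $\MC_{r_1,r_2}$, by Lemma \ref{lem:coup}(a) or, in sweep $0$, by definition. So this draw is a split with conditional probability at most $C\delta_m$. A sweep has at most $nN$ draws, whence
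$$
\PP(B_j\,|\,\mathcal{G}_{j-1})\le C\delta_m .
$$

In the event $T_m\cap B_j$, discard the requirement $R_j^c$ if it is present, and condition successively on $\mathcal{G}_{m-1},\dots,\mathcal{G}_{-1}$. Sweep $j$ contributes the $\mathcal{W}$-measurable factor $C\delta_m$. By \eqref{eq:regen}, each other sweep among $m^*+1,\dots,m$ contributes a factor $\kappa$. Therefore
$$
\PP(T_m\cap B_j\,|\,\mathcal{W})\le C\kappa^m\delta_m .
$$

Outside $B_0\cup\dots\cup B_m$, the outputs $X^l(m)$ and $X^{l-1}(m)$ have the same word, so $|D_m|\le V_m$. In all cases $|D_m|\le2U_m$. Hence
$$
\E[\I_{T_m}D_m^2\,|\,\mathcal{W}]\le C\kappa^m\big\{V_m^2+(m+1)\,\delta_mU_m^2\big\}.
$$
Taking expectations, and using Cauchy--Schwarz and \eqref{eq:union},
$$
\E[\I_{T_m}D_m^2]\le C\kappa^m(m+1)^{n+1}\Delta_l^\beta .
$$
The same argument applies to $\bar D_m$, with $(i_3,i_4)$ in place of $(i_1,i_2)$ and with no draws in sweep $0$. Since $\sum_m\kappa^{m/2}(m+1)^{(n+1)/2}<\infty$, the result follows from \eqref{eq:mink}.
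\end{proof}

\section{Constant Diffusion Coefficient}\label{app:const}

This section is used only for $\beta=1$. The following lemma is classical when $a$ has bounded second derivatives in $x$, but (D1-2) do not include such a bound. We reduce to a Brownian quadrature error, as in \cite{DG,NS}, and cancel the second derivatives by the forward--backward decomposition of Lyons and Zheng \cite{LZ}.

\begin{lem}\label{lem:const}
Assume (D1-2) and that $\sigma$ is constant. Then $\|X^l_t-X_t\|_2\le C\Delta_l$ for all $t\in\mathsf{T}_l\cup\{n\}$.
\end{lem}

\begin{proof}
Let $J_t=\int_0^t\{a(X_u)-a(X_{\eta(u)})\}\,du$. At grid times,
$$
X_t-X_t^l=J_t+\int_0^t\{a(X_{\eta(u)})-a(X^l_{\eta(u)})\}\,du .
$$
By the discrete Gronwall inequality it suffices to show that $\|J_t\|_2\le C\Delta_l$ at these times. The density of the law of $X$ with respect to $\QQ$ is in $\mathbb{L}_2(\QQ)$, because $\sigma^{-1}a$ is bounded. By Cauchy--Schwarz it is thus enough to bound $J_t$ in $\mathbb{L}_4(\QQ)$.

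Under $\QQ$ we have $X=x_\star+\sigma B$ for a Brownian motion $B$. Let $f$ be a component of $z\mapsto a(x_\star+\sigma z)$, and let $J$ be the corresponding component of $J_t$. Put $\omega(u)=\eta(u)+\Delta_l-u\in(0,\Delta_l]$ and $\hat B_u=B_{t-u}$. Given $\hat B_0$, the process $\hat B$ is a Brownian bridge to $0$. So $d\hat B_u=dB'_u-(t-u)^{-1}\hat B_u\,du$, where $B'$ is a Brownian motion in the filtration of $\hat B$. Integration by parts on each grid cell gives
$$
J=\int_0^t\omega(u)\,df(B_u)=-\int_0^t\omega(t-u)\,df(\hat B_u).
$$
Apply It\^o's formula to both expressions and add them. The second-order terms cancel, leaving
$$
2J=\int_0^t\omega(u)\nabla f(B_u)^*dB_u-\int_0^t\omega(t-u)\nabla f(\hat B_u)^*dB'_u+\int_0^t\omega(u)\nabla f(B_u)^*\frac{B_u}{u}\,du .
$$
Now $|\omega\nabla f|\le C\Delta_l$. The first two terms have $\mathbb{L}_4(\QQ)$-norm at most $C\Delta_l$ by the Burkholder--Davis--Gundy inequality. The third has norm at most $C\Delta_l\int_0^nu^{-1/2}du$ by Minkowski's inequality.
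\end{proof}

\end{document}
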